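\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Central Moments Below the Tracy--Widom Order for Directed Last
Passage Percolation with Independent, Non-Identically Distributed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $0<\alpha\le1$ and every $\chi>\log_2(5/4)=0.3219\ldots$, we
shift i.i.d.\ uniform weights on the $n\times\lfloor n^\alpha\rfloor$ grid
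by bounded deterministic amounts, depending on $n$, so that the $r$-th
central moment of the directed last passage time is
$O(n^{r((1-\alpha)/2+\alpha\chi)})$ for all $1\le r<+\infty$. The
Tracy--Widom order corresponds to $\chi=1/3$; on the square grid we obtain
variance $O(n^{0.65})$. For $\alpha<3/7$, a polynomial saving is obtained
from any bounded non-degenerate law, with shifts tending uniformly to zero.
Thus the lower bound $n^{r(1-\alpha)/2}$ of Houdr\'e and Xu, which for
$\alpha<1$ extends to all independent, uniformly bounded and uniformly
non-degenerate weights, cannot be raised to the Tracy--Widom order in that
class.
\end{abstract}

\section{Introduction and statements of results}

In planar last passage percolation with i.i.d.\ weights, the passage time
across an $n\times n^\alpha$ grid, $0<\alpha\le1$, is expected to fluctuate
on the Tracy--Widom scale $n^{1/2-\alpha/6}$. On the square this is the
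scale $n^{1/3}$, established for geometric and exponential weights in
\cite{Joh}; see \cite{EGO} for the central moments. In thin rectangles,
Bodineau and Martin \cite{BM} and Baik and Suidan \cite{BS} proved
Tracy--Widom limits for general weights. For bounded weights, the result of
\cite{BM} covers all $\alpha<3/7$.

Lower bounds which do not rely on a solvable model are commonly obtained by
perturbing the weights slightly; see \cite{NP,Cha,BC}. In this spirit,
Houdr\'e and Xu \cite{HX} turned randomly chosen low weights into high ones,
and showed that for bounded i.i.d.\ weights and $\alpha<1/3$ the $r$-th
central moment is at least of order $n^{r(1-\alpha)/2}$. Bounds of the same
form for first passage times in cylinders are in \cite{CD,DHHX}. The
exponent is smaller than the Tracy--Widom one, but the method is robust: it
does not need the weights to share a common law
(Proposition~\ref{prop:lower} below). One may therefore ask whether it can
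be refined up to the Tracy--Widom order. Simple inhomogeneities, such as a
line of large weights which pins the geodesic, only make the fluctuations
larger.

Fluctuations below $n^{1/3}$ are known in some related settings. They occur
inside the percolation cone, when the extreme value of the weights carries a
large atom \cite{Zha}, and in the stationary models of Brito and Hoffman
\cite{BH}, whose weights are dependent and almost deterministic along the
favored lines. Closest to the present work is the diamond hierarchical
lattice of Derrida and Griffiths \cite{DG}, for which numerical iteration
gives a fluctuation exponent of about $0.299$ \cite{MG}. Rigorous results on
related hierarchical models can be found in \cite{LM,KKT}.

Here we answer the above question in the negative, on the ordinary grid. We
draw a variant of the diamond lattice in the grid, prove that its exponent
is less than $1/3$, and confine the geodesics to it by a deterministic shift
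of the weights.

To state the results, let $k=\lfloor n^\alpha\rfloor$. For weights $w$ on
the sites of $\{1,\dots,n\}\times\{1,\dots,k\}$, put
\[
L_n(w)=\max_\pi\sum_{v\in\pi}w(v),
\]
the maximum being over all \emph{directed paths}, that is, unit-step
up-right paths from $(1,1)$ to $(n,k)$. Write $\M_r(Z)=\E|Z-\E Z|^r$ and
\[
\chi_0=\log_2(5/4)=0.3219\ldots<1/3 .
\]

\begin{thm}\label{thm:main}
Let $0<\alpha\le1$ and $\chi_0<\chi<1/3$. Let the $\xi(v)$ be i.i.d., with a
log-concave density supported in $[0,1]$. There exist a constant $K$ and,
for each $n$, a deterministic function $m_n$ on the grid with
$0\le m_n\le K$, such that for all $1\le r<+\infty$,
\begin{equation}\label{eq:main}
\M_r\bigl(L_n(\xi+m_n)\bigr)\le C_r\,n^{r\left(\frac{1-\alpha}{2}+\alpha\chi\right)} .
\end{equation}
Neither $K$ nor $C_r$ depends on $n$.
\end{thm}

For example, there are independent weights on the $n\times n$ grid, each
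uniform on a unit subinterval of $[0,K+1]$, whose last passage time has
variance $O(n^{0.65})$. In thin rectangles, log-concavity can be dropped and
the shift can be made very small.

\begin{thm}\label{thm:small}
Let $\alpha>0$, $\chi_0<\chi<1/3$ and
$0<\gamma<\frac12-(\frac32-\chi)\alpha$. Let the $\xi(v)$ be i.i.d.,
non-degenerate, with values in $[0,1]$. Then there are deterministic
functions $m_n$ with $0\le m_n\le n^{-\gamma}$ for which \eqref{eq:main}
holds for all $1\le r<+\infty$.
\end{thm}

Admissible $\chi$ and $\gamma$ exist whenever $\alpha<3/7$. So, throughout
the range of \cite{BM}, a vanishing change of the means removes the
Tracy--Widom fluctuations. In the range $\alpha<1/3$ of \cite{HX} one may
always take $\gamma=1/10$. Both theorems are complemented by the following
extension of the bound of \cite{HX}, whose proof adapts known arguments.

\begin{prop}\label{prop:lower}
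Let $0<\alpha<1$ and $B,v_0>0$. There is $c=c(B,v_0)>0$ such that, for $n$
large enough, any independent weights with values in $[0,B]$ and variances
at least $v_0$ satisfy $\M_r(L_n(w))\ge c^r n^{r(1-\alpha)/2}$ for all
$1\le r<+\infty$.
\end{prop}

Section~\ref{sec:prelim} contains the three ingredients of the construction:
a comparison inequality, which is the source of the number $5/4$; a
hierarchical network of directed paths; and a shift which makes it
unprofitable to leave the network. The three results are proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:concl} discusses what remains
open.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive constants which do not depend on $n$
and may change from line to line.

\subsection{A Comparison in the Dispersive Order}

Call a random variable \emph{log-concave} if it has a log-concave density.
Let $Z^*$ denote the maximum of two independent copies of $Z$. Independent
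sums of log-concave variables are log-concave. If $Z$ is log-concave, then
so is its distribution function $F_Z$, and hence so is $Z^*$, which has
density $2f_ZF_Z$.

The \emph{dispersive order} $Z\preceq Y$ means that
\[
F_Z^{-1}(u')-F_Z^{-1}(u)\le F_Y^{-1}(u')-F_Y^{-1}(u),\qquad 0<u<u'<1 .
\]
We use the following facts.
\begin{enumerate}
\item[(D1)] Let $U$ be log-concave and independent of $Z$ and $Y$. If
$Z\preceq Y$, then $U+Z\preceq U+Y$. Moreover, $U\preceq U+Y$ always holds.
See \cite{LT} and \cite[Section~3.B]{SS}.
\item[(D2)] If $Z\preceq Y$, then $Z^*\preceq Y^*$, since
$F_{Z^*}^{-1}(u)=F_Z^{-1}(\sqrt u)$.
\item[(D3)] If $Z\preceq Y$, then $\M_r(Z)\le\E|Z-Z'|^r\le\E|Y-Y'|^r$, where
primes denote independent copies. This follows from Jensen's inequality and
the quantile coupling.
\item[(D4)] For log-concave $Z$, the function $J_Z=f_Z\circ F_Z^{-1}$ is
concave on $(0,1)$, as $J_Z'=(\log f_Z)'\circ F_Z^{-1}$. For log-concave $Z$
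and $Y$, the inequality $J_Z\ge J_Y$ implies $Z\preceq Y$, as
$(F_Z^{-1})'=1/J_Z$.
\end{enumerate}

Let $\Lambda_{p,q}$ be the logarithm of the ratio of two independent
standard gamma variables with shape parameters $p$ and $q$. Its density
$e^{-V(s)}$ is proportional to $e^{ps}(1+e^s)^{-p-q}$. Thus $V'$ increases
from $-p$ to $q$, and
\begin{equation}\label{eq:riccati}
V''=\frac{(p+V')(q-V')}{p+q}.
\end{equation}
Our reference variables are
\[
S=\Lambda_{66,\,9},\qquad X=\tfrac12\Lambda_{133/4,\,19/4}.
\]
Both are log-concave and have moments of all orders.

\begin{prop}\label{prop:disp}
Let $Z_1,Z_2$ be independent and log-concave, and let $\tau,s,s_1,s_2>0$.
\begin{enumerate}
\item[(i)] If $\operatorname{Var}Z_1\le\tau^2$, then $Z_1\preceq C\tau X$,
with $C$ an absolute constant.
\item[(ii)] If $Z_1\preceq s_1X$ and $Z_2\preceq s_2X$, then
$Z_1+Z_2\preceq(s_1+s_2)X$.
\item[(iii)] If $Z_1\preceq sX$ and $Z_2\preceq sX$, then
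$(Z_1+Z_2)^*\preceq\frac54sX$.
\end{enumerate}
\end{prop}

The main point is the next lemma. Its proof starts with a maximum principle
in the style of Caffarelli's contraction theorem \cite{Caf}, and ends with a
finite computation on rational numbers.

\begin{lem}\label{lem:max}
$S^*\preceq\frac54X$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to an inequality in one variable.} Let $f=e^{-V}$
and $F$ be the density and the distribution function of $S$. We use
$x=V'(s)\in(-66,9)$ as a coordinate, and set
\[
\kappa(x)=V''(s)=\frac{(66+x)(9-x)}{75},\qquad \zeta(x)=\frac{f(s)}{F(s)} .
\]
Differentiating in $s$ gives
\begin{equation}\label{eq:ode}
\kappa\,\zeta'=-\zeta(\zeta+x).
\end{equation}
Write the densities of $S^*$ and of $Y=\frac54X$ as $e^{-U}$ and $e^{-W}$.
By \eqref{eq:riccati} and \eqref{eq:ode},
\[
U'=x-\zeta,\qquad U''=\kappa+\zeta(\zeta+x),\qquad
W''=\frac{(53.2+W')(7.6-W')}{38}.
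\]
Hence, at any two points where $U'$ and $W'$ take the same value,
$U''-W''=Q(x,\zeta(x))$, with
\[
Q(x,z)=\frac{39}{38}z^2+\Bigl(\frac{18}{19}x-\frac65\Bigr)z
+\frac{37}{2850}x^2+\frac{11}{25}x-\frac{68}{25}.
\]
It suffices to show that
\begin{equation}\label{eq:Q}
Q(x,\zeta(x))>0,\qquad -66<x<9 .
\end{equation}
Indeed, $J_{S^*}-J_Y$ tends to zero at $0$ and at $1$. Suppose that it has a
negative minimum. Evaluating $U$ and $W$ at the corresponding quantiles, we
have $J_{S^*}'=-U'$ and $J_{S^*}''=-U''/J_{S^*}$, and similarly for $Y$. At
the minimum we thus get $U'=W'$ and $U''/J_{S^*}\le W''/J_Y$. This is
impossible, since $U''>W''>0$ and $0<J_{S^*}<J_Y$ there. So
$J_{S^*}\ge J_Y$, and (D4) applies.

\emph{Step 2: $\zeta$ lies above each of its tangent lines with slope in
$(-74/75,0)$.} Let $\lambda$ be such a line, tangent at $x_0=V'(s_0)$. The
quadratic polynomial $P=\kappa\lambda'+\lambda(\lambda+x)$ has leading
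coefficient $\lambda'(\lambda'+74/75)<0$, and it vanishes at $x_0$ by
\eqref{eq:ode}. On the half-line of those $s$ for which $\lambda(x)>0$,
\[
\Xi(s)=\frac{f(s)}{\lambda(x)}-F(s)\qquad\text{satisfies}\qquad
\Xi'(s)=-\frac{f(s)P(x)}{\lambda(x)^2}.
\]
As $\Xi(-\infty)=\Xi(s_0)=0$, Rolle's theorem places the other zero of $P$
in $(-66,x_0)$. So $\Xi$ first increases, then decreases until $s_0$, and
then increases again. Therefore $\Xi\ge0$, which means $\zeta\ge\lambda$.
Where $\lambda\le0$, this inequality is trivial.

\emph{Step 3: proof of \eqref{eq:Q}.} The variable $e^S/(1+e^S)$ has the
$\mathrm{Beta}(66,9)$ law, whose distribution function is a binomial tail.
This gives
\[
\zeta(x)=\frac{22}{25}\,(9-x)\binom{74}{8}\Bigg/
\sum_{i=0}^{8}\binom{74}{8-i}\Bigl(\frac{66+x}{9-x}\Bigr)^{i}.
\]
From this formula and \eqref{eq:ode} we get the following values, each with
error less than $10^{-4}$.
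\[
\begin{array}{c|ccccccc}
x&-16&-3.5&-1&1.5&3&4&5\\\hline
\zeta(x)&16.9505&5.2324&3.1527&1.3966&0.6293&0.2890&0.0949\\
-\zeta'(x)&0.9667&0.8702&0.7831&0.5993&0.4138&0.2656&0.1276
\end{array}
\]
Consider the polygonal line with the nine vertices $(x,z)$ listed below.
\[
\begin{array}{c|ccccccccc}
x&-66&-7.3&-2.1&0.4&2.3&3.5&4.5&5.5&9\\
z&65&8.53&4.01&2.05&0.91&0.42&0.155&0&0\\\hline
Q(x,z)>&218&0.20&0.12&0.08&0.10&0.04&0.02&0.09&2.2
\end{array}
\]
For $1\le j\le7$, both ends of its $j$-th segment lie below the $j$-th
tangent of the first table, and the last segment lies on $z=0$. By Step~2,
$\zeta$ lies above the polygonal line.

As a polynomial in $z$, $Q$ has discriminant $(401x^2-1938x+5988)/475$,
which is positive on $\R$. The square root of a positive quadratic
polynomial is convex, so the larger root $z_+(x)$ of $Q(x,\cdot)$ is a
convex function. At all nine vertices $Q>0$ and
$\partial_zQ=\frac{39}{19}z+\frac{18}{19}x-\frac65>0$, and hence
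$z>z_+(x)$. By convexity, the whole polygonal line lies strictly above
$z_+$. Thus $\zeta>z_+$, which proves \eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
By Chebyshev's inequality, $\sup f_{Z_1}\ge c/\tau$. By concavity,
$J_{Z_1}(u)\ge c\min(u,1-u)/\tau$. On the other hand, $|J_X'|\le133/2$, so
$J_X(u)\le\frac{133}{2}\min(u,1-u)$. Since $J_{sX}=J_X/s$, (i) follows from
(D4).

Next, put $\nu_p(z)=e^{-pz}/(1-e^{-z})$ for $z>0$. By Malmst\'en's formula
for the logarithm of the gamma function, $\Lambda_{p,q}$ is infinitely
divisible, with no Gaussian part and with L\'evy density $\nu_p(|z|)/|z|$
for $z<0$ and $\nu_q(z)/z$ for $z>0$ (see \cite{SvH}). For $p\ge1$, the
function $z\nu_p(z)$ is decreasing. Hence $\nu_p(2z/s)/s$ increases with
$s$, and
\[
\nu_p(2z/s_1)+\nu_p(2z/s_2)\le\nu_p\bigl(2z/(s_1+s_2)\bigr).
\]
We also have
\[
2\nu_{p/2+1/4}(2z)=\nu_p(z)/\cosh(z/2)\le\nu_p(z).
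\]
Let $X'$ be an independent copy of $X$. The first inequality shows that
$(s_1+s_2)X$ is distributed as $s_1X+s_2X'$ plus an independent variable.
The second, with $p=66$ and $p=9$, shows that $S$ is distributed as $X+X'$
plus an independent variable. By (D1),
\[
s_1X+s_2X'\preceq(s_1+s_2)X,\qquad X+X'\preceq S.
\]
Under the hypothesis of (ii), two more applications of (D1) give
$Z_1+Z_2\preceq s_1X+s_2X'$, which proves (ii). In the same way, the
hypothesis of (iii) gives $Z_1+Z_2\preceq sS$, and we conclude by (D2) and
Lemma~\ref{lem:max}.
\end{proof}

\subsection{A Hierarchical Network in the Grid}\label{sec:network}

The diamond lattice has vertices of large degree and cannot be drawn in the
grid. We therefore attach short stems to each diamond, as in Laakso's graphs
\cite{Laa}, and insert short connectors which move its two sides apart.
Stems and connectors are themselves built recursively, since a single path
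would fluctuate too much.

Fix $\chi\in(\chi_0,1/3)$. Choose $\varepsilon\le1/100$, the reciprocal of
an integer, and then $\beta\in(1/2,1)$, such that
\begin{equation}\label{eq:param}
\tfrac54\,2^{-\chi}+10\varepsilon^\chi\le1,\qquad
\theta^\beta<\tfrac12,\quad\text{where }\theta=\tfrac12-\varepsilon .
\end{equation}
Every $\beta$ close enough to $1$ is admissible. From now on $n$ is large,
and $\ell=\lfloor k/\log^6n\rfloor$.

Starting from $[0,\ell]$, we subdivide intervals, called \emph{pieces}, as
follows. A piece $[i,j]$ of length $h=j-i<\varepsilon^{-2}$ is left alone.
Otherwise let $s=\lfloor\varepsilon h\rfloor\ge1/\varepsilon$, and cut it
into six consecutive pieces of lengths
\[
2s,\quad s,\quad \lfloor h/2\rfloor-3s,\quad \lceil h/2\rceil-3s,\quad s,
\quad 2s .
\]
From the outside in, these are the two \emph{stems}, the two
\emph{connectors} and the two \emph{main pieces}. We record the open
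interval $I=(i+2s,j-2s)$ and the number $s_I=s$, and repeat the procedure in
each of the six pieces. Let $\mathcal I$ be the family of recorded
intervals. Any two of them are nested or disjoint, and a chain of nested
ones has at most $C\log n$ members. For $\sigma\in\{-1,1\}^{\mathcal I}$,
set
\[
H_\sigma(i)=\sum_{I\in\mathcal I}\sigma_I\,\delta_I(i)^\beta,\qquad
\delta_I(i)=\min\bigl(s_I,\dist(i,\R\setminus I)\bigr).
\]
We say that $\sigma$ and $\sigma'$ \emph{split at} $I$ if
$\sigma_I\ne\sigma'_I$ and they agree on all the intervals which strictly
contain $I$.

\begin{lem}\label{lem:H}
There is a constant $C_0$ such that $|H_\sigma(i+1)-H_\sigma(i)|\le C_0$ for
all $\sigma$ and all integers $i$. If $\sigma,\sigma'$ split at $I$ and
$\sigma_I=1$, then $H_\sigma=H_{\sigma'}$ at the endpoints of $I$, and
\[
H_\sigma(i)-H_{\sigma'}(i)\ge c\dist(i,\R\setminus I)^\beta,\qquad i\in I.
\]
\end{lem}

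\begin{proof}
We first show that $\delta_{I'}\le\theta\delta_I$ whenever
$I'\subsetneq I$. Let $h,s$ be the parameters of $I$. If $I'$ lies in a main
piece, then $\delta_I=s$ on $I'$, while
\[
s_{I'}\le\varepsilon(h/2-2s)\le(s+1)/2-2\varepsilon s\le\theta s .
\]
If $I'$ lies in a connector, then on $I'$ the function $\delta_I$ is the
distance to the outer end of that connector. This is at least
$2s_{I'}+\dist(\cdot,\R\setminus I')\ge3\delta_{I'}$, and $1/3\le\theta$.

The intervals which contribute to $H_\sigma(i+1)-H_\sigma(i)$ contain
$(i,i+1)$, so they form a chain. With
$e_I=\max(\delta_I(i),\delta_I(i+1))\ge1$, the contribution of $I$ is at
most $e_I^\beta-(e_I-1)^\beta\le e_I^{\beta-1}$ in absolute value. Along the
chain, $e_I$ grows by a factor at least $1/\theta$ at each step. So we may
take $C_0=1/(1-\theta^{1-\beta})$.

An interval containing an endpoint of $I$ strictly contains $I$, which gives
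the equality at the endpoints. For $i\in I$,
\[
H_\sigma(i)-H_{\sigma'}(i)\ge
2\delta_I(i)^\beta\Bigl(1-\sum_{j\ge1}\theta^{j\beta}\Bigr).
\]
The last factor is positive by \eqref{eq:param}, and
$\delta_I(i)\ge\varepsilon\dist(i,\R\setminus I)$ because
$s\ge\varepsilon h/2$.
\end{proof}

We describe a site $(v_1,v_2)$ by its \emph{time} $t=v_1+v_2-2$ and its
\emph{height} $y=v_2-1$. With $T=n+k-2$, a directed path is then a function
$y$ on $\{0,\dots,T\}$, with increments in $\{0,1\}$, going from $0$ to
$k-1$. Put
\[
a=T/\ell,\qquad b=(k-1)/\ell,\qquad \rho=b/a\le1/2,
\]
and note that $a\ge2b\ge\log^6n$. For $0\le i<\ell$, let $t_i$ and
$g_\sigma(t_i)$ be the numbers
\[
ia\qquad\text{and}\qquad b\bigl(i+H_\sigma(i)/(4C_0)\bigr),
\]
each rounded down to an even integer. Let $t_\ell=T$ and $g_\sigma(T)=k-1$,
and extend $g_\sigma$ linearly between the $t_i$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:slope}
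\text{all the slopes of $g_\sigma$ lie in }[\rho/2,\,3\rho/2].
\end{equation}
For $I=(i,j)\in\mathcal I$, write $\hat I=(t_i,t_j)$ and
$d_I(t)=\dist(t,\R\setminus\hat I)$. We call $I$ \emph{active} at the times
$t\in\hat I$. Any interval $I'\subsetneq I$ is at distance at least
$2/\varepsilon$ from the endpoints of $I$, so
\begin{equation}\label{eq:smallest}
\text{if $0<d_I(t)\le a$, then $I$ is the smallest interval active at $t$.}
\end{equation}

We now round $g_\sigma$ to a directed path $y_\sigma$. On the last stretch
$[t_{\ell-1},T]$, where no interval is active, take
$y_\sigma=\lfloor g_\sigma\rfloor$. On any other stretch $[t_i,t_{i+1}]$,
round $g_\sigma$ to an even integer at the even times, and interpolate
linearly at the odd times. The rounding is upward if there is an interval
active on $(t_i,t_{i+1})$ and the smallest such $I$ has $\sigma_I=1$;
otherwise it is downward. On these stretches the path consists of double
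steps between sites of even time and even height. We always have
$|y_\sigma-g_\sigma|<2$, with $y_\sigma\ge g_\sigma$ under upward rounding
and $y_\sigma\le g_\sigma$ under downward rounding. Let $\pi_\sigma(t)$ be
the site of this path at time $t$, and define
\[
\omega(d)=\min\bigl(d,\;a^{1-\beta}d^\beta\bigr).
\]

\begin{lem}\label{lem:sep}
Let $\sigma,\sigma'$ split at $I$, with $\sigma_I=1$. Then
$g_\sigma=g_{\sigma'}$ and $\pi_\sigma=\pi_{\sigma'}$ at the endpoints of
$\hat I$, while for integers $t\in\hat I$,
\[
g_\sigma(t)-g_{\sigma'}(t)\ge c\rho\,\omega(d_I(t)),\qquad
y_\sigma(t)>y_{\sigma'}(t).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:H}, and since $b\to\infty$, the difference
$g_\sigma-g_{\sigma'}$ vanishes at the endpoints of $\hat I$ and is at least
$cb\dist(i,\R\setminus I)^\beta$ at $t_i$, for $i\in I$. By linearity, it is
at least $cb\,d_I(t)/a$ on the first and last stretches of $\hat I$, and at
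least $cb\,(d_I(t)/a)^\beta$ on the other ones. This is the first
inequality. If $d_I(t)\le a$, then by \eqref{eq:smallest} we have
$y_\sigma\ge g_\sigma>g_{\sigma'}\ge y_{\sigma'}$ at $t$. Otherwise
$g_\sigma(t)-g_{\sigma'}(t)\ge cb>4$.
\end{proof}

The site $\pi_\sigma(t)$ depends only on the signs of the intervals active
at $t$, and by Lemma~\ref{lem:sep} it determines them. Let $G$ be the union
of the paths $\pi_\sigma$. An interval $I$, together with a choice of signs
for the intervals strictly containing it, determines a \emph{diamond} in
$G$. It has two disjoint \emph{sides}, corresponding to $\sigma_I=\pm1$,
made of sites with times in $\hat I$. We call the sites $\pi_\sigma(t_i)$
\emph{nodes}, and the sets $\{\pi_\sigma(t):t_i<t<t_{i+1}\}$ \emph{links}.
The nodes and links partition $G$, and the weight of a link is the sum of
the weights of its sites. Set
\[
L^G(\xi)=\max_\sigma\sum_{t=0}^T\xi(\pi_\sigma(t)).
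\]

\begin{prop}\label{prop:network}
Suppose that the nodes and the links carry independent log-concave weights,
of variance at most $\tau^2$, whose laws depend only on the times they
occupy. Then $\M_r(L^G)\le C_r(\tau\ell^\chi)^r$ for all $r\ge1$.
\end{prop}

\begin{proof}
For a piece of length $h$, and a choice of signs for the intervals
containing its interior, let $Y$ be the last passage time in $G$ across the
piece, without its two end nodes. The law of $Y$ does not depend on the
chosen signs. We claim that $Y$ is log-concave and that
$Y\preceq h^\chi\tilde X$, where $\tilde X=C\tau X$. By
Proposition~\ref{prop:disp}(i), we can choose $C=C(\varepsilon)$ so that the
claim holds for $h<\varepsilon^{-2}$, and so that each node weight is
$\preceq\tilde X$.

For larger $h$ we argue by induction. Each side of the diamond is the sum of
two independent halves, each consisting of a main piece, a connector and at
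most two nodes. By Proposition~\ref{prop:disp}(ii), each half is
$\preceq((h/2)^\chi+3s^\chi)\tilde X$. The two sides are i.i.d., so their
maximum is log-concave and Proposition~\ref{prop:disp}(iii) applies to it.
Adding two stems and two nodes, we find that $Y$ is log-concave and
$Y\preceq A\tilde X$, with
\[
A=\tfrac54\bigl((h/2)^\chi+3s^\chi\bigr)+2(2s)^\chi+2
\le\bigl(\tfrac54\,2^{-\chi}+10\varepsilon^\chi\bigr)h^\chi\le h^\chi .
\]
This proves the claim. Hence $L^G\preceq(\ell^\chi+2)\tilde X$, and (D3)
finishes the proof.
\end{proof}

\subsection{Confinement of the Geodesics}

A constant reward on $G$ is not enough in a thin rectangle, where a path can
jump from one side of a diamond to the other in very few vertical steps. We
therefore let the reward increase with the slope. Define
\[
\Phi(\pi_\sigma(t))=t+\frac{g_\sigma(t)}{10\rho},
\]
except at the times $t_i-1$, where we put
$\Phi(\pi_\sigma(t_i-1))=\Phi(\pi_\sigma(t_i))-1.1$. By \eqref{eq:slope},
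this exception changes $\Phi$ by at most $0.05$. Only nodes can have two
predecessors in $G$, so
\[
\mu(\pi_\sigma(t))=\Phi(\pi_\sigma(t))-\Phi(\pi_\sigma(t-1))\in[1,\,1.2],
\qquad 1\le t\le T,
\]
depends only on the site $\pi_\sigma(t)$. Let $\mu=0$ at $(1,1)$ and outside
$G$. Every $\pi_\sigma$ has the same total $\mu$-weight $\Phi(n,k)$. Our
shifts will be multiples of $\mu$.

For distinct sites $u=\pi_{\sigma'}(t)$ and $u'=\pi_\sigma(t)$, let
$d(u,u')=d_I(t)$, where $I$ is the largest interval active at $t$ on which
$\sigma$ and $\sigma'$ differ. Note that $\sigma$ and $\sigma'$ split at
$I$.

\begin{lem}\label{lem:jump}
Let $u=\pi_{\sigma'}(t)$ and $v=\pi_\sigma(t+D)$, with $D\ge1$, be joined by
an up-right path in the grid, and suppose that no path $\pi_{\sigma''}$
contains both. Let $u'=\pi_\sigma(t)$ and $v^-=\pi_\sigma(t+D-1)$. Then
\[
\Phi(v^-)-\Phi(u)\ge c_1\bigl(D+\omega(d(u,u'))\bigr),
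\]
where $c_1\in(0,1]$ is a constant.
\end{lem}

\begin{proof}
By assumption $u\ne u'$. Let $I$ be as above and $d=d_I(t)$. If $D=1$, then
one of $u,v$ is the midpoint of a double step, and the other is a neighbor
with even time and even height, hence an end of that double step. This is
excluded, so $D\ge2$. With
$\mathcal E=(g_\sigma(t+D)-g_{\sigma'}(t))/\rho$, we get
\begin{equation}\label{eq:jump}
\Phi(v^-)-\Phi(u)\ge D+\frac{\mathcal E}{10}-1.3
\ge\frac D3+\frac{\mathcal E}{10}.
\end{equation}
If $\sigma_I=1$, then $\mathcal E\ge c\,\omega(d)$ by Lemma~\ref{lem:sep},
and we are done. If $\sigma_I=-1$, then Lemma~\ref{lem:sep} and
\eqref{eq:slope} give
\begin{equation}\label{eq:down}
c\,\omega(d)\le\frac{g_{\sigma'}(t)-g_\sigma(t)}{\rho}
\le\frac{3D}{2}-\mathcal E .
\end{equation}
It now suffices to show that $\mathcal E\ge-D$. For then the right side of
\eqref{eq:jump} is at least $D/5$, and $\omega(d)\le CD$ by \eqref{eq:down}.

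Since $y_\sigma(t+D)\ge y_{\sigma'}(t)$, we have $\mathcal E\ge-4/\rho$. So
we may assume that $D<4/\rho=4a/b$. Then \eqref{eq:down} gives
$\omega(d)\le Ca/b$, and therefore $d+D\le a$ for $n$ large. If
$t+D\in\hat I$, then \eqref{eq:smallest} determines the direction of both
roundings, and
\[
g_\sigma(t+D)\ge y_\sigma(t+D)\ge y_{\sigma'}(t)\ge g_{\sigma'}(t).
\]
Otherwise the right endpoint of $\hat I$ lies in $(t,t+D]$, and the
increasing functions $g_\sigma$ and $g_{\sigma'}$ agree there. In both cases
$\mathcal E\ge0$.
\end{proof}

Next, let $\xi$ be any weights with values in $[0,1]$. We raise them on $G$
until all the paths $\pi_\sigma$ are tied. Let $N_I$ be the number of
integers in $\hat I$. Let $Y_{I,\sigma}$ be the last passage time, over the
times in $\hat I$, of the side of the diamond used by $\pi_\sigma$, and let
$Y'_{I,\sigma}$ be that of the other side. Put
\begin{equation}\label{eq:tilde}
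\tilde\xi(\pi_\sigma(t))=\xi(\pi_\sigma(t))
+\sum_{I:\,t\in\hat I}\frac{(Y'_{I,\sigma}-Y_{I,\sigma})_+}{N_I}.
\end{equation}
Sum $\xi$ along $\pi_\sigma$ over $\hat I$, together with the corrections
due to $I$ and to its subintervals. By induction on $I$, starting from the
smallest intervals, the result is $\max(Y_{I,\sigma},Y'_{I,\sigma})$. Hence
every $\pi_\sigma$ has total $\tilde\xi$-weight $L^G(\xi)$. Two of these
paths which meet can be spliced into a third one, so
\[
\Psi(\pi_\sigma(t))=\sum_{t'=0}^{t}\tilde\xi(\pi_\sigma(t'))
\]
is a well defined function on $G$. Let
\[
\Gamma(\xi)=\max\frac{|\Psi(u)-\Psi(u')|}{\omega(d(u,u'))},
\]
the maximum being over pairs of distinct sites of $G$ with the same time.

\begin{prop}\label{prop:confine}
If $0\le\xi\le1$ and $A\ge(1+\Gamma(\xi))/c_1$, then
\[
L_n(\xi+A\mu)=L^G(\xi)+A\,\Phi(n,k).
\]
\end{prop}

\begin{proof}
The paths $\pi_\sigma$ give the inequality $\ge$. For the converse, let
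$\Theta=\Psi+A\Phi$. Let $u,v$ be consecutive visits to $G$ of a directed
path, at times $t$ and $t+D$. Choose $\pi_\sigma$ through $v$, and also
through $u$ if possible, and let $v^-=\pi_\sigma(t+D-1)$. The weight
collected after $u$, up to and including $v$, is at most
\[
D-1+\xi(v)+A\mu(v)\le D-1+\Theta(v)-\Theta(v^-).
\]
We claim that $\Theta(v^-)-\Theta(u)\ge D-1$. If $u$ lies on $\pi_\sigma$,
this holds because each step of $\pi_\sigma$ increases $\Theta$ by at least
$A\ge1$. Otherwise, let $u'=\pi_\sigma(t)$ and $d=d(u,u')$. Since
$\Psi(v^-)\ge\Psi(u')$, Lemma~\ref{lem:jump} gives
\[
\Theta(v^-)-\Theta(u)\ge Ac_1(D+\omega(d))-\Gamma(\xi)\,\omega(d)\ge D .
\]
So the weight collected is at most $\Theta(v)-\Theta(u)$. As
$\Theta(1,1)=\xi(1,1)$, the weight of the whole path is at most
$\Theta(n,k)=L^G(\xi)+A\Phi(n,k)$.
\end{proof}

It remains to estimate $\Gamma$. A log-concave law on $\R$ satisfies a
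Poincar\'e inequality \cite{Bob}, which passes to product measures and
implies exponential concentration \cite{Led}. Precisely, if $Z$ is a
function of i.i.d.\ log-concave variables with Euclidean Lipschitz constant
at most $M$, then
\begin{equation}\label{eq:conc}
\PP(|Z-\E Z|>xM)\le Ce^{-cx},\qquad x>0,
\end{equation}
where $c$ and $C$ depend only on the common law.

\begin{lem}\label{lem:Gamma}
\begin{enumerate}
\item[(i)] For any weights with values in $[0,1]$,
$\Gamma(\xi)\le Ck^{1-\beta}\log n$.
\item[(ii)] If moreover the weights are i.i.d.\ and log-concave, there is a
constant $C_2$ such that $\PP(\Gamma(\xi)>C_2)\le e^{-c\log^2n}$ for $n$
large enough.
\end{enumerate}
\end{lem}

\begin{proof}
For each pair $u,u'$ in the definition of $\Gamma$, fix $\sigma,\sigma'$
with $u=\pi_{\sigma'}(t)$ and $u'=\pi_\sigma(t)$, and let
$d=d(u,u')=d_I(t)$. The two paths meet at both endpoints of $\hat I$. Using
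the endpoint nearer to $t$, we obtain a set $R$ of $d$ consecutive times
such that
\begin{equation}\label{eq:Z}
|\Psi(u)-\Psi(u')|=|Z_\sigma-Z_{\sigma'}|\le d\max_G\tilde\xi,\qquad
Z_\sigma=\sum_{t'\in R}\tilde\xi(\pi_\sigma(t')).
\end{equation}
Each term of \eqref{eq:tilde} is at most $1$, so $\tilde\xi\le C\log n$. As
$d\le a\ell$, we have $d/\omega(d)\le\ell^{1-\beta}$. This proves (i).

For (ii), note that $Y'_{I,\sigma}-Y_{I,\sigma}$ has mean zero, and is a
$\sqrt{2N_I}$-Lipschitz function of the weights in its diamond. There are at
most $nk$ diamonds. By \eqref{eq:conc}, outside an event of probability
$e^{-c\log^2n}$, all these differences are at most $\sqrt{N_I}\log^2n$ in
absolute value. Since $N_I\ge a\ge\log^6n$, each correction in
\eqref{eq:tilde} is then at most $1/\log n$, and so $\tilde\xi\le C$. By
\eqref{eq:Z}, this settles the pairs with $d\le a$, for which $\omega(d)=d$.

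Now let $d>a$. Multiplying all sign vectors by a fixed one induces a
time-preserving automorphism of $G$, which commutes with
$\xi\mapsto\tilde\xi$. Hence $\E Z_\sigma=\E Z_{\sigma'}$. Moreover,
\[
Z_\sigma=\sum_{t'\in R}\xi(\pi_\sigma(t'))
+\sum_{I\in\mathcal I}\frac{|R\cap\hat I|}{N_I}\,
(Y'_{I,\sigma}-Y_{I,\sigma})_+ .
\]
The intervals at a given nesting depth are disjoint. By the Cauchy--Schwarz
inequality, their total contribution has Lipschitz constant at most
\[
\Bigl(\sum_I\frac{2|R\cap\hat I|^2}{N_I}\Bigr)^{1/2}\le\sqrt{2d},
\]
the sum being over the intervals at that depth. So $Z_\sigma$ is
$C\sqrt d\log n$-Lipschitz. Apply \eqref{eq:conc} with $x=\log^2n$ to each
of the at most $(nk)^2$ pairs. Outside an event of probability
$e^{-c\log^2n}$, all the pairs with $d>a$ satisfy
\[
|Z_\sigma-Z_{\sigma'}|\le C\sqrt d\log^3n\le C\sqrt{ad}\le C\omega(d),
\]
where the last step uses $\beta>1/2$.
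\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

In the two theorems it is enough to treat large $n$, since for the remaining
values we may take $m_n=0$ and enlarge $C_r$. Fix $\chi'\in(\chi_0,\chi)$,
and build the network with $\chi'$ in place of $\chi$. Write
$e=(1-\alpha)/2+\alpha\chi$ for the target exponent. Then
\begin{equation}\label{eq:scale}
\sqrt a\,\ell^{\chi'}\le C\sqrt{n/k}\;k^{\chi'}\log^3n\le Cn^{e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A=(1+C_2)/c_1$ and $m_n=A\mu$, so that $0\le m_n\le K:=1.2A$. The
weights of the nodes and links are independent and log-concave, have
variance at most $2a$, and their laws depend only on the times they occupy.
By Proposition~\ref{prop:network} and \eqref{eq:scale},
$\M_r(L^G(\xi))\le C_rn^{re}$.

The difference $L_n(\xi+m_n)-L^G(\xi)-A\Phi(n,k)$ is at most $Cn$ in
absolute value. By Proposition~\ref{prop:confine} and
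Lemma~\ref{lem:Gamma}(ii), it vanishes outside an event of probability
$\exp(-c\log^2n)$. Its $L^r$ norm thus tends to zero, and \eqref{eq:main}
follows from Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The hypothesis on $\gamma$ reads $\alpha+\gamma<e$. Choose $\gamma'>\gamma$
with $\alpha+\gamma'<e$, and choose $\beta$ in \eqref{eq:param} so that
$\alpha(1-\beta)<\gamma'-\gamma$.

We first estimate $L^G(\xi)$. As in \cite{BM}, we use the
Koml\'os--Major--Tusn\'ady theorem \cite{KMT}: a sum of $j$ copies of
$\xi(v)$ can be coupled with a Gaussian variable of the same mean and
variance, so that they differ by more than $C\log j+x$ with probability at
most $C\exp(-cx)$. Apply this independently to each node and each link.
There are at most $nk$ of them, so the largest error has $L^r$ norm at most
$C_r\log n$. Each path $\pi_\sigma$ consists of $2\ell+1$ nodes and links,
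and Proposition~\ref{prop:network} applies to the Gaussian weights.
Therefore
\begin{equation}\label{eq:LG}
\M_r(L^G(\xi))^{1/r}\le C_r\bigl(\sqrt a\,\ell^{\chi'}+\ell\log n\bigr)
\le C_rn^e .
\end{equation}

We next average the weights along the rows, which makes them small. Let
$M=\lceil n^{2\gamma'}\rceil\le n$ and $\eta=\xi-\E\xi$. Cut each row into
blocks of between $M$ and $2M$ consecutive sites, and let $\bar\eta(v)$ be
the average of $\eta$ over the block containing $v$. Let $O_n$ be the event
that the sum of $\eta$ over every horizontal segment of at most $2M$ sites
is at most $\sqrt M\log n$ in absolute value. By Hoeffding's inequality,
$\PP(O_n^c)\le\exp(-c\log^2n)$.

On $O_n$, we have $|\bar\eta|\le\lambda:=M^{-1/2}\log n$. A directed path
meets each row in a segment, which consists of whole blocks and at most two
partial ones. Hence, on $O_n$, every directed path $\pi$ satisfies
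\begin{equation}\label{eq:avg}
\Bigl|\sum_{v\in\pi}(\eta(v)-\bar\eta(v))\Bigr|\le4k\sqrt M\log n .
\end{equation}
Let $A=Ck^{1-\beta}\log n$, with $C$ large, and $m_n=2\lambda A\mu$. For $n$
large,
\[
0\le m_n\le Cn^{-\gamma'+\alpha(1-\beta)}\log^2n\le n^{-\gamma}.
\]
On $O_n$, the weights $(\bar\eta+\lambda)/(2\lambda)$ lie in $[0,1]$, and by
Lemma~\ref{lem:Gamma}(i), Proposition~\ref{prop:confine} applies to them.
Since all directed paths have $T+1$ sites, it yields
\[
L_n(\bar\eta+m_n)=L^G(\bar\eta)+2\lambda A\,\Phi(n,k).
\]
Using \eqref{eq:avg} on both sides, we obtain, on $O_n$,
\[
\bigl|L_n(\xi+m_n)-L^G(\xi)-2\lambda A\,\Phi(n,k)\bigr|
\le8k\sqrt M\log n\le Cn^e .
\]
On $O_n^c$, the left side is at most $Cn$. Together with \eqref{eq:LG}, this
proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We combine the low weights of \cite{HX} with the coupling method of
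\cite{Cha,BC}. By scaling, assume that $B=1$. Then $\E(w(v)-\E w(v))_+$ and
$\E(w(v)-\E w(v))_-$ are both at least $v_0/2$. Call $v$ \emph{low} if
$w(v)\le\E w(v)$, an event of probability at least $v_0/2$. There are at
most $(2n)^k=\exp(o(n))$ directed paths. By Hoeffding's inequality, with
probability tending to one, each of them has at least $v_0n/4$ low sites.

Let $w'$ be an independent copy of $w$, and let $p=1/(10\sqrt{nk})$. Define
$w^\dagger$ by replacing each $w(v)$ by $\max(w(v),w'(v))$, independently,
with probability $p$. The law of $w^\dagger(v)$ has a density with values in
$[1-p,1+p]$ with respect to that of $w(v)$. So the total variation distance
between the laws of $w$ and $w^\dagger$ is at most
$\frac12\bigl((1+p^2)^{nk}-1\bigr)^{1/2}\le1/10$.

Given $w$, the increase in weight along a fixed geodesic of $w$ is a sum of
independent variables with values in $[0,1]$, and each low site contributes
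at least $pv_0/2$ to its mean. Let $h=pv_0^2n/16$, which is of order
$n^{(1-\alpha)/2}$. With probability tending to one, this mean is at least
$2h$. Chebyshev's inequality then gives
$\PP(L_n(w^\dagger)\ge L_n(w)+h)\to1$, uniformly over the admissible laws.
For every $x$ and all large $n$, it follows that
\[
\PP(L_n(w)>x-h/2)\le\PP(L_n(w)>x+h/2)+1/2 .
\]
Taking $x=\E L_n(w)$, we conclude that $\M_r(L_n(w))\ge\frac12(h/2)^r$.
\end{proof}

\section{Conclusions and Remarks}\label{sec:concl}

For $0<\alpha<1$, let $\chi_*(\alpha)$ be the supremum of those $\chi$ for
which a variance lower bound of order $n^{1-\alpha+2\alpha\chi}$ holds for
all the weights of Proposition~\ref{prop:lower}. The exponent of \cite{HX}
is $\chi=0$ and the Tracy--Widom exponent is $\chi=1/3$. We have shown that
\[
0\le\chi_*(\alpha)\le\log_2(5/4)<1/3 .
\]
We have not determined $\chi_*(\alpha)$, nor decided whether it is positive.
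The numerical value $0.299$ in \cite{MG} suggests that a better reference
variable $X$ would lower our bound only slightly, so that a substantial gain
would call for a different network.

The shift in Theorem~\ref{thm:small} is close to the smallest possible when
$\alpha$ is small. A shift bounded by $n^{-\gamma}$ changes $L_n$ by at most
$2n^{1-\gamma}$, and so preserves the Tracy--Widom limit as soon as
$\gamma>1/2+\alpha/6$. The theorem shows that this limit can be destroyed,
with polynomially smaller fluctuations, whenever $0<\gamma<1/2-7\alpha/6$.

Finally, our shifts depend on $n$, and the constant $K$ of
Theorem~\ref{thm:main} is large. We do not know whether, on the square grid,
an arbitrarily small deterministic shift of i.i.d.\ uniform weights can
bring the fluctuation exponent below $1/3$.

\end{document}
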